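# An elementary proof of the guarantees for score test variable screening

Claude

*Autonomous unpublished manuscript*

**Abstract**

Score test screening keeps every important covariate, and a controlled number of others, provided that the marginal scores concentrate around their limits. Zhao and Li (2014) proved this implication and verified the concentration for censored quantile regression, using a Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. This paper proves both parts without that inequality. Each estimated censoring weight is the average of the weights in its risk set, so looking at the weight with the largest error reduces the problem to a sum of independent bounded variables. The only probability bounds we quote are those of Hoeffding and Bernstein. The proof allows ties and gives a smaller bound on the model size and a larger admissible dimension.

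Keywords: Censored quantile regression; Kaplan–Meier estimator; Maximum principle; Score test; Variable screening

## 1 Introduction

When covariates far outnumber subjects, an analysis often starts by discarding those with weak marginal association with the outcome (Fan and Lv, 2008; Fan and Song, 2010). Zhao and Li (2014), building on Zhao and Li (2011), measure this association by evaluating a marginal estimating equation at zero. Their main result is that this procedure retains all important covariates and returns a set of controlled size. Their motivating model is censored quantile regression, for which He et al. (2013) and Wu and Yin (2015) give other screening methods.

The proof of Zhao and Li (2014) has two steps. The first deduces the screening guarantees from a concentration condition on the scores. The second verifies the condition for censored quantile regression. Nearly all of the work is in the second step, because every term of the score contains a ratio of Kaplan–Meier estimates computed from the whole sample.

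Three kinds of exponential bound are available for such estimates. Földes and Rejtő (1981) expand the logarithm of the estimator and apply uniform bounds for empirical distribution functions. Bitouzé et al. (1999) combine the Duhamel equation with empirical process theory, and theirs is the theorem used by Zhao and Li (2014) and by Goldberg (2019). Cui and Papanicolaou (2026) bound a counting process martingale and then compare the Kaplan–Meier and Nelson–Aalen estimators. Each approach needs its own machinery, and the resulting bound must then be transferred to a ratio with a random denominator.

We avoid both tasks by working with the ratios directly. They satisfy a linear averaging identity, which is the self-consistency equation of Efron (1967) for the subjects in a risk set. Self-consistency has been used for large-sample theory by Tsai and Crowley (1985), related to inverse probability weighting by Strawderman and Baer (2024), and studied as an iteration by Bačák (2026). We combine it with the maximum principle, a standard device for discrete harmonic functions. Both ingredients are classical, but we do not know of an earlier appearance of the resulting finite-sample argument.

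Section 2 states the screening guarantees and the concentration result. Section 3 gives the bound on the censoring weights, Section 4 discusses what has been simplified, and Appendix A contains complete proofs. The simplification we claim lies in the second step above. The first step was already short, and our proof of it is only a condensed form of the standard argument of Fan and Song (2010) and Zhao and Li (2014).

## 2 Score test screening

### 2.1 Method

Let $\mathbf U(\boldsymbol\beta)$ be an estimating equation for $\boldsymbol\beta_0$ based on $n$ subjects and $p_n$ covariates. Let $\mathbf u(\boldsymbol\beta)$ be its population limit, so that $\mathbf u(\boldsymbol\beta_0)=\mathbf 0$. Write $U_j=U_j^M(0)$ for the $j$th marginal estimating equation evaluated at zero and $u_j=u_j^M(0)$ for its limit. The important and the retained covariates are
$$
\mathcal M=\{j:\beta_{0j}\ne0\},\qquad \hat{\mathcal M}=\{j:|U_j|\ge\gamma_n\},\qquad \gamma_n=c_1n^{-\kappa}/2 .
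$$
Here $c_1>0$ and $\kappa\in(0,1/2)$ describe the signal strength. The assumptions are listed in Appendix A.

**Condition 1** *For every $c_2>0$, $\;p_n\max_j \mathrm P(|U_j-u_j|\ge c_2n^{-\kappa})\to0$.*

**Theorem 1** *Condition 1 and Assumption 1 imply $\mathrm P(\mathcal M\subseteq\hat{\mathcal M})\to1$.*

**Theorem 2** *Let $\sigma^*_{\max}$ be the supremum over $0<t<1$ of the largest singular value of the Jacobian of $\mathbf u$ at $t\boldsymbol\beta_0$. Condition 1 and Assumptions 2–4 imply that, for every $\varepsilon\in(0,1)$,*
$$
\mathrm P\left\{|\hat{\mathcal M}|\le \frac{4}{(1-\varepsilon)^2}\,\frac{c_3^2\,\sigma_{\max}^{*2}\,n^{2\kappa}}{c_1^2}\right\}\to1 .
$$

These are Theorems 1 and 2 of Zhao and Li (2014), in the precise form given in their Appendix A. Their constant 16 is the case $\varepsilon=1/2$. The maximum in Condition 1 makes explicit the uniformity in $j$ that their union bounds use.

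### 2.2 Censored quantile regression

Let $T_i$ and $C_i$ be the survival and censoring times, after the known increasing transformation in the model has been applied. We observe $Y_i=\min(T_i,C_i)$, $\delta_i=I(T_i\le C_i)$ and covariates $\mathbf X_i=(X_{i1},\dots,X_{ip_n})^T$. Let $\tau\in(0,1)$ be the quantile level and $b$ the intercept, which is treated as a constant as in Zhao and Li (2014).

Let $R(t)$ count the subjects with $Y_i\ge t$, let $R(t+)$ count those with $Y_i>t$, and let $N(t)$ count those censored at $t$. The Kaplan–Meier estimator of $G(t)=\mathrm P(C_i\ge t)$ is
$$
\hat G(t)=\prod_{s<t,\;N(s)>0}\frac{R(s+)}{R(s+)+N(s)} . \tag{1}
$$
At tied times this places failures before censorings, in agreement with the definition of $\delta_i$. Note that $\hat G(Y_i)>0$ for every $i$. The estimating equation of Honore et al. (2002) gives the scores
$$
U_j=\frac1n\sum_{i=1}^n X_{ij}\hat r_i,\qquad 
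\hat r_i=\tau I(Y_i>b)-(1-\tau)\,\delta_i I(Y_i\le b)\frac{\hat G(b)}{\hat G(Y_i)} . \tag{2}
$$
Their limits are $u_j=\mathrm E(X_{ij}r_i)$, where $r_i$ is defined like $\hat r_i$ with $G$ in place of $\hat G$.

**Theorem 3** *Suppose Assumptions 5 and 6 hold, with covariate tail exponent $\eta$, and let*
$$
a=\min\left\{1-2\kappa,\ \frac{(1-\kappa)\eta}{\eta+1}\right\}.
$$
*For every $c_2>0$ there is a $c>0$ such that, for all large $n$,*
$$
\max_j\mathrm P(|U_j-u_j|\ge c_2n^{-\kappa})\le\exp(-cn^{a}).
$$
*In particular, the scores (2) satisfy Condition 1 whenever $\log p_n=o(n^a)$.*

The bound in Appendix A.3 of Zhao and Li (2014) is $O\{\exp(-n^{a_0})\}$ with $a_0=(1-2\kappa)\eta/(\eta+2)$. Both terms in the definition of $a$ exceed $a_0$, so Theorem 3 implies that bound. For example, Gaussian covariates and $\kappa=1/4$ give $a_0=1/4$ and $a=1/2$.

## 3 Maximum principle for the censoring weights

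For $t\le b$ let $w(t)=G(b)/G(t)$. Let $\hat w(t)$ be the product of the factors in (1) over $t\le s<b$, which equals $\hat G(b)/\hat G(t)$ whenever $\hat G(t)>0$. Give every subject a true and an estimated weight in $[0,1]$:
$$
(W_i,\hat W_i)=
\begin{cases}
(1,1), & Y_i\ge b,\\
(0,0), & Y_i<b,\ \delta_i=0,\\
(w(Y_i),\hat w(Y_i)), & Y_i<b,\ \delta_i=1.
\end{cases}
$$
Let $\Delta=\max_i|\hat W_i-W_i|$. By (2), $|\hat r_i-r_i|\le\Delta$ for every $i$.

**Lemma 1** *Under Assumption 6, for all $n\ge1$ and $x>0$,*
$$
\mathrm P(\Delta\ge x)\le(2n+1)\exp(-n\rho^2x^2/2).
$$

The idea is that $\hat w(t)$ is exactly the average of the $\hat W_i$ over the subjects at risk at $t$, while $w(t)$ is the average of the $W_i$ up to sampling noise. The error at a failure before $b$ is therefore an average of errors plus noise. That average always includes the $R(b)$ subjects who reach $b$, and their errors are zero. The largest error can thus exceed the noise by a factor of at most $n/R(b)$. Appendix A.2 gives the proof.

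## 4 Discussion

The earlier verification of Condition 1 separates the numerator and denominator of each Kaplan–Meier ratio through a chain of inequalities, and then applies the theorem of Bitouzé et al. (1999) to each. Lemma 1 replaces both the chain and the theorem. It is proved in full from a finite induction, a maximum principle and Hoeffding's inequality, with no martingales, entropy bounds, series expansions or continuity assumptions.

Lemma 1 is not a new proof of the inequality of Bitouzé et al. (1999), which covers the whole line and has no factor of $n$. Screening needs neither feature, since the score stops at $b$ and the exponential absorbs polynomial factors. The larger exponent in Theorem 3 has a separate and routine source: we use the unit variance of the covariates in Bernstein's inequality, instead of bounding the variance by the truncation level.

## A Theoretical properties of score test screening

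All constants below are independent of $n$ and $j$. The general theorems use four assumptions.

**Assumption 1** *$|u_j|\ge c_1n^{-\kappa}$ for every $j\in\mathcal M$.*

**Assumption 2** *$\|\mathbf u(\mathbf 0)\|_2^2=\sum_j u_j^2$.*

**Assumption 3** *The function $\mathbf u$ is differentiable, with negative Jacobian $\mathbf i(\boldsymbol\beta)$.*

**Assumption 4** *$\|\boldsymbol\beta_0\|_2\le c_3$.*

These are Assumptions 1–4 of Zhao and Li (2014). Their second is printed with a stray square root, and we state the form used in their proof. Censored quantile regression requires two more.

**Assumption 5** *Each $X_{ij}$ has mean 0 and variance 1. For some positive $l_0,l_1,\eta,s_0$, we have $\mathrm P(|X_{ij}|>s)\le l_0\exp(-l_1s^\eta)$ whenever $s\ge s_0$.*

**Assumption 6** *The triples $(\mathbf X_i,T_i,C_i)$ are independent and identically distributed, $C_i$ is independent of $(\mathbf X_i,T_i)$, and $\mathrm P(Y_i\ge b)\ge\rho>0$.*

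Assumption 5 combines their standardization and their tail condition. Assumption 6 is their sampling model. Its last part is equivalent to positive lower bounds on $G(b)$ and $\mathrm P(T_i\ge b)$, both of which their Appendix A.3 also needs.

We quote two inequalities for independent variables $Z_1,\dots,Z_m$. Let $S=\sum_i(Z_i-\mathrm EZ_i)$ and $y>0$.

*Hoeffding's inequality* (Hoeffding, 1963). If each $Z_i$ lies in an interval of length 1, then $\mathrm P(S\ge y)$ and $\mathrm P(S\le -y)$ are each at most $\exp(-2y^2/m)$.

*Bernstein's inequality* (van der Vaart and Wellner, 1996, Lemma 2.2.9). If $\operatorname{var}(Z_i)\le1$ and $|Z_i-\mathrm EZ_i|\le K$, then $\mathrm P(|S|\ge my)\le2\exp\{-my^2/(2+2Ky/3)\}$.

### A.1 Proof of Theorems 1 and 2

Fix $\varepsilon\in(0,1)$. By Condition 1 and a union bound, $\max_j|U_j-u_j|<\varepsilon\gamma_n$ with probability tending to 1. We work on this event.

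Under Assumption 1, every $j\in\mathcal M$ has $|U_j|>(2-\varepsilon)\gamma_n>\gamma_n$. This proves Theorem 1.

Every $j\in\hat{\mathcal M}$ has $|u_j|>(1-\varepsilon)\gamma_n$, so Assumption 2 gives
$$
(1-\varepsilon)^2\gamma_n^2\,|\hat{\mathcal M}|\le\|\mathbf u(\mathbf 0)\|_2^2 .
$$
Apply the ordinary mean value theorem to $t\mapsto\mathbf u(\mathbf 0)^T\mathbf u(t\boldsymbol\beta_0)$, which vanishes at $t=1$. For some $t\in(0,1)$,
$$
\|\mathbf u(\mathbf 0)\|_2^2=\mathbf u(\mathbf 0)^T\mathbf i(t\boldsymbol\beta_0)\boldsymbol\beta_0\le\|\mathbf u(\mathbf 0)\|_2\,\sigma^*_{\max}c_3 .
$$
Hence $\|\mathbf u(\mathbf 0)\|_2\le c_3\sigma_{\max}^*$, which proves Theorem 2. □

### A.2 Proof of Lemma 1

*The averaging identities.* For every $t\le b$,
$$
\mathrm E\big[I(Y_i\ge t)\{W_i-w(t)\}\big]=0. \tag{3}
$$
Indeed, $W_i=I(C_i\ge T_i\wedge b)\,w(T_i\wedge b)$, where $\wedge$ denotes the minimum. This shows that $\mathrm E(W_i\mid T_i)=G(b)$ and $I(Y_i\ge t)W_i=I(T_i\ge t)W_i$. The mean of the last variable is therefore $\mathrm P(T_i\ge t)G(b)=\mathrm P(Y_i\ge t)w(t)$.

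The sample version is that, when $t$ is $b$ or an observed time below $b$,
$$
\sum_{i:\,Y_i\ge t}\hat W_i=R(t)\hat w(t). \tag{4}
$$
We use downward induction over these finitely many points. At $t=b$ both sides equal $R(b)$. If $t<b$ and $t'$ is the next point, then by induction and (1) the subjects with $Y_i>t$ contribute
$$
R(t+)\hat w(t')=\{R(t+)+N(t)\}\hat w(t).
$$
The $N(t)$ subjects censored at $t$ contribute zero, and each failure at $t$ contributes $\hat w(t)$. The total is $R(t)\hat w(t)$.

*The maximum principle.* Let $e_i=\hat W_i-W_i$ and
$$
D_k=\delta_kI(Y_k<b)\sum_{i\ne k}I(Y_i\ge Y_k)(W_i-W_k).
$$
Suppose $\Delta>0$ and choose $k$ with $|e_k|=\Delta$. Then subject $k$ is an observed failure before $b$, so (4) gives $\sum_{i:\,Y_i\ge Y_k}(\hat W_i-\hat W_k)=0$. Subtracting this from $D_k$ yields
$$
D_k=\sum_{i:\,Y_i\ge Y_k}(e_k-e_i).
$$
Since $|e_k|$ is maximal, every nonzero term has the sign of $e_k$. The $R(b)$ terms with $Y_i\ge b$ equal $e_k$. Hence
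$$
R(b)\,\Delta\le\max_k|D_k|, \tag{5}
$$
and this also holds when $\Delta=0$.

*The probability bound.* Now fix any index $k$ and condition on $(Y_k,\delta_k)$. Unless subject $k$ is an observed failure before $b$, we have $D_k=0$. If it is, then $W_k=w(Y_k)$, and by (3) $D_k$ is a sum of $n-1$ independent mean-zero variables in $[-W_k,1-W_k]$. Hoeffding's inequality gives $\mathrm P(|D_k|\ge y)\le2\exp(-2y^2/n)$. It also gives $\mathrm P\{R(b)\le n\rho/2\}\le\exp(-n\rho^2/2)$. By (5) and a union bound with $y=n\rho x/2$,
$$
\mathrm P(\Delta\ge x)\le\exp(-n\rho^2/2)+2n\exp(-n\rho^2x^2/2).
$$
This proves the lemma for $x\le1$. For $x>1$ the probability is zero. □

### A.3 Verifying Condition 1 for censored quantile regression

We prove Theorem 3. Let $x=c_2n^{-\kappa}/3$, and take $n$ large enough that $x\le1$. Since $|\hat r_i-r_i|\le\Delta$,
$$
|U_j-u_j|\le\Big|\frac1n\sum_iX_{ij}r_i-u_j\Big|+\Delta\cdot\frac1n\sum_i|X_{ij}| . \tag{6}
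$$
Because $\mathrm E|X_{ij}|\le1$, the right-hand side is less than $3x$ if $\Delta<x$ and both averages differ from their means by less than $x$.

Lemma 1 controls $\Delta$, and the usual truncation argument controls the two averages. Let $Z_i$ be either $X_{ij}r_i$ or $|X_{ij}|$. In both cases the $Z_i$ are independent and identically distributed, with $|Z_i|\le|X_{ij}|$. Put
$$
L=n^{(1-\kappa)/(\eta+1)},\qquad q=l_0\exp(-l_1L^\eta),\qquad Z_i'=Z_iI(|Z_i|\le L).
$$
For large $n$, Assumption 5 gives $\mathrm P(Z_i\ne Z_i')\le q$, and the Cauchy–Schwarz inequality gives $|\mathrm EZ_i-\mathrm EZ_i'|\le q^{1/2}\le x/2$. Bernstein's inequality for the $Z_i'$, with $K=2L$ and $y=x/2$, then yields
$$
\mathrm P\Big(\Big|\frac1n\sum_iZ_i-\mathrm EZ_1\Big|\ge x\Big)\le nq+2\exp\Big(-\frac{nx^2}{8+3Lx}\Big).
$$
Combining these bounds in (6) gives, for every $j$,
$$
\mathrm P(|U_j-u_j|\ge c_2n^{-\kappa})\le(2n+1)\exp\Big(-\frac{n\rho^2x^2}{2}\Big)+2nl_0\exp(-l_1L^\eta)+4\exp\Big(-\frac{nx^2}{8+3Lx}\Big).
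$$
Here $nx^2$ is a constant multiple of $n^{1-2\kappa}$, while $L^\eta$ and $nx/L$ are constant multiples of $n^{(1-\kappa)\eta/(\eta+1)}$. The right-hand side is therefore at most $\exp(-cn^a)$ for some $c>0$ and all large $n$. □
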